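# A Higher-Order Perceptron with Provably Improved Margin in Every $p$-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an on-line algorithm for learning linear-threshold functions whose mistake bound is that of the $p$-norm Perceptron, with the length of each instance replaced by its distance from the best $r$-dimensional subspace in hindsight. The discarded directions cost only an additive term, nearly linear in $r$ and polylogarithmic in the inverse margin. The bound holds for every $p\ge 2$ and for nonseparable data, and it uses the hinge loss of the original sequence. Its two leading constants can be made arbitrarily close to optimal. The algorithm stores $\tilde O(r)$ vectors, however many mistakes it makes. We also show that the Higher-order Perceptron of Brotto, Gentile and Vitale admits no such guarantee, even in three dimensions.

## 1 Introduction and preliminaries

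There are two classical ways of improving on the Perceptron algorithm. Dual-norm algorithms [13, 12] adapt to sparse targets and pay only logarithmically for the dimension. Second-order algorithms [7] adapt to instances that concentrate along a few directions. Brotto, Gentile and Vitale [6] proposed the Higher-order Perceptron in order to obtain both effects at subquadratic cost. Their main theorem, stated for the Euclidean norm, says that the number $m$ of mistakes obeys

$$m\le \frac{\alpha}{\gamma}\Big(D_\gamma(u;\tilde{\mathcal S})+\sqrt m\Big).\tag{1}$$

Here $\alpha\ge1$ is a tunable constant, and $D_\gamma(u;\tilde{\mathcal S})$ is the hinge loss at margin $\gamma$ on a transformed sequence produced by the algorithm itself. They argue qualitatively that the transformation enlarges the margin, and leave a rigorous treatment open.

Other work achieves parts of this goal. The second-order bounds of [7, 20], and their sketched low-memory counterparts [17], rest on Euclidean geometry and remain polynomial in $1/\gamma$ in fixed dimension. Cutting-plane learners [18] are logarithmic in $1/\gamma$. The recent method of [19] attains $O(n\log(1+1/(n\gamma^2)))$ on separable Euclidean data in $\mathbb R^n$, with quadratic work per step. Bayesian mixtures [15, 22, 10, 21, 8] extend the logarithmic dependence to nonseparable data. They keep every example they update on, and their polynomial-time versions pay for either the ambient dimension or a Euclidean log-determinant. For $p>2$, the closest result we know is the ZigZag algorithm [11], which adapts to approximate rank in the sense of [14]. Its regret scales linearly with the norm of the comparator, so the resulting mistake bound is of order at least $1/\gamma^2$ even on data of exactly low rank.

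Our main result (Theorem 1) is an algorithm that, for any $p\ge2$ and any $\alpha>1$, guarantees

$$m\le \frac{\alpha}{\gamma}\Big(D_\gamma(u;\mathcal S)+\varepsilon\sqrt{(p-1)\,m}\Big)+\tilde O_\alpha(pr)\tag{2}$$

whenever the instances lie within $p$-norm distance $\varepsilon$ of some unknown $r$-dimensional subspace. In contrast with (1), the loss is measured on the original sequence, and the margin in the square-root term improves from $\gamma$ to $\gamma/\varepsilon$. The algorithm stores $\tilde O_\alpha(r)$ vectors. We then prove that the constants in (2) are optimal for every $p$ as $\alpha\to1$, and that the algorithm of [6] cannot satisfy (2).

For example, take $p=2\ln n$, a target of unit $1$-norm, and separable instances in $[-1,1]^n$ that follow an $r$-factor model up to entrywise error $\varepsilon$. After rescaling, our bound is $2e\alpha^2(\ln n)\,\varepsilon^2/\gamma^2+r\,\mathrm{polylog}(n/\gamma)$. For constant $r$, $\gamma=1/n$ and $\varepsilon=10\gamma$, this is polylogarithmic in $n$. The bounds quoted above are then at least linear in $n$ in the worst case.

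For $p=2$, a tuned Gaussian mixture already yields the leading term $\varepsilon^2/\gamma^2$ on separable data, through the log-determinant bound of [22]. In that case what we add is the bounded memory, together with the hinge-loss coefficient. For $p>2$ we know of no earlier efficient algorithm satisfying (2), even with unlimited memory.

**Learning protocol and notation.** Fix $p\in[2,\infty)$ and let $q=p/(p-1)$. In trial $t$ the learner sees $x_t\in\mathbb R^n$ with $\|x_t\|_p\le1$, predicts $\hat y_t\in\{-1,1\}$, and then sees $y_t\in\{-1,1\}$. The sequence $\mathcal S$ of examples is arbitrary. Let $\mathcal M$ be the set of mistaken trials and $m=|\mathcal M|$. For a vector $u$ and a subspace $V$, put

$$D_\gamma(u;\mathcal S)=\sum_{t\in\mathcal M}\max\{0,\gamma-y_tu^\top x_t\},\qquad Q(V;\mathcal S)=\sum_{t\in\mathcal M}\min_{w\in V}\|x_t-w\|_p^2 .$$

Thus $Q(V;\mathcal S)\le m$ always. Squares of vectors are taken coordinatewise, $\|G\|$ is the spectral norm of a matrix $G$, and $0^0=1$.

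## 2 The Deflated Perceptron algorithm

The algorithm (Figure 1) takes a rank $r\ge1$, a smallest margin of interest $\gamma_0\in(0,1]$, and $\alpha\in(1,2]$. It uses the constants

$$\delta=\frac{\alpha-1}{40},\quad U=\frac{pr}{\delta\gamma_0},\quad \ell=\ln U,\quad d=\Big\lceil\frac{11r\ell}{\delta}\Big\rceil,\quad N=\Big\lceil\frac{44d\ell}{\delta^4}\Big\rceil,$$

$$P=p+\delta(p-1),\quad K=\frac{(P-1)(P-2)}{P-p},\quad \kappa=\frac{\delta^2}{4p},\quad R_0=\frac{\gamma_0}{\kappa}.$$

Since $U\ge80$, we have $\ell\le U/18$. Together with $r/\delta\le U/2$, this gives $d\le U^2$ and $N\le U^7$.

The long-term state is a weighted Perceptron vector $v$, a bound $R$ on its norm, and a scale $\Delta$. Mistakes are grouped into *blocks* of at most $N$, during which $v,R,\Delta$ are frozen. Within a block we set

$$\Lambda=\frac\Delta d,\qquad \tau=\frac{\Delta}{\delta N},\qquad \eta=\frac{\delta^3N}{\Delta},\qquad f_i=\mathrm{sgn}(v_i)\Big(\frac{|v_i|}R\Big)^{p-1}.$$

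For $s\in[0,\infty)^n$ we define the Euclidean seminorm

$$\|z\|_s^2=\frac{P-1}{2R^{p-1}}\sum_i s_i^{p/2-1}z_i^2,$$

which is nondecreasing in $s$. The *$s$-Gram matrix modulo $W$* of a list of vectors is the Gram matrix of their components orthogonal to the subspace $W$, everything being computed in this seminorm.

**The transformation.** A block starts with $s_0=v^2$ and $W_0=\{0\}$. Suppose it holds $k-1$ mistakes, with rescaled instances $\bar x_1,\dots,\bar x_{k-1}$ and labels $\sigma_1,\dots,\sigma_{k-1}$. Given a new instance $x$ and $\lambda\in[0,1]$, let

$$\tilde x(\lambda)=\operatorname*{argmin}_{z\in\lambda x+W_{k-1}}\ \sum_i\big(s_{k-1,i}+Kz_i^2\big)^{p/2},\qquad s(\lambda)=s_{k-1}+K\tilde x(\lambda)^2 .\tag{3}$$

Let $G(\lambda)$ be the $s(\lambda)$-Gram matrix of $\bar x_1,\dots,\bar x_{k-1},\lambda x$ modulo $W_{k-1}$. We choose $\lambda_k$ as follows, and put $\bar x_k=\lambda_kx$, $\tilde x_k=\tilde x(\lambda_k)$ and $s_k=s(\lambda_k)$.

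- If $\|G(1)\|\le\Lambda$, take $\lambda_k=1$, $W_k=W_{k-1}$ and $G_k=G(1)$.
- Otherwise *deflate*. Take $\lambda_k$ with $\|G(\lambda_k)\|=\Lambda$, and a unit top eigenvector $c$ of $G(\lambda_k)$. Set $W_k=W_{k-1}+\mathrm{span}\{\sum_jc_j\bar x_j\}$ and $G_k=G(\lambda_k)-\Lambda cc^\top$.

In both cases $G_k$ is the $s_k$-Gram matrix of $\bar x_1,\dots,\bar x_k$ modulo $W_k$, and $\|G_k\|\le\Lambda$.

The required $\lambda_k$ exists. The objective in (3) is strictly convex and coercive, so $\tilde x(\lambda)$ is unique and continuous, with $\tilde x(0)=0$. Each vector added to $W$ has positive seminorm distance from the earlier ones, so $\|\cdot\|_s$ is a norm on $W_{k-1}$ for all $s\ge s_{k-1}$. Hence $G(\lambda)$ is continuous. Since $\|G(0)\|\le\Lambda$, the intermediate value theorem applies.

The *load* of the block is $L_k=\Lambda\dim W_k+\mathrm{tr}\,G_k$, with $L_0=0$. A block is closed as soon as its load reaches $\Delta$, so $\dim W_{k-1}\le d-1$ always.

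We keep a basis $b_1,b_2,\dots$ of $W$. When a vector $w$ is added, the new basis vector is the element of $w+W_{k-1}$ of least $p$-norm, normalized. Thus $b_i$ has $p$-norm one, and $p$-norm distance one from the span of its predecessors. The feature vector $\phi_k\in\mathbb R^d$ has coordinates indexed by $0,\dots,d-1$. It lists $f^\top\tilde x_k$, then the coordinates of $\bar x_k-\tilde x_k\in W_{k-1}$ in this basis, then zeros.

For $p=2$ we get $\tilde x_k=\prod_i(I-b_ib_i^\top)\bar x_k$, with the product over the basis of $W_{k-1}$. This is a product of rank-one factors, as in [6]. For $p>2$ the transformation is nonlinear.

**The prediction.** For $z\in\mathbb R$ and $s>0$ let

$$h(z,s)=\frac pP\,|z|^Ps^{(p-P)/2}+\frac{P-p}P\,s^{p/2},\qquad h(0,0)=0 .$$

By the weighted AM–GM inequality, $h(z,s)\ge|z|^p$, with equality when $s=z^2$. For $\theta$ in the span of $\tilde x_1,\dots,\tilde x_k$, define the convex function

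$$H_k(\theta)=\frac1{pR^{p-1}}\sum_i\big(h(v_i+\theta_i,s_{k,i})-|v_i|^p\big).$$

It is well defined because $s_{k,i}=0$ forces $v_i=\theta_i=0$. For $a\in[0,1]^k$ write $\tilde z(a)=\sum_ja_j\sigma_j\tilde x_j$ and $\bar z(a)=\sum_ja_j\sigma_j\bar x_j$, and let

$$F_k(\xi)=\min_{a\in[0,1]^k}\Big\{H_k(\tilde z(a))+\sum_ja_j\sigma_j\,\xi^\top\phi_j+\tau\sum_j(1-a_j)\Big\},\qquad I_k=\mathbb E\,e^{\eta F_k(\xi)},$$

where $\xi$ is uniform on $[-1,1]^d$. In particular $F_0=0$ and $I_0=1$. We write $F_k^y$ and $I_k^y$ for the values obtained when $\sigma_k=y$. The weights with which a block enters $v$ are chosen by minimizing

$$\Psi(a)=H_k(\tilde z(a))+|f^\top\tilde z(a)|+\|\bar z(a)-\tilde z(a)\|_p+\tau\sum_j(1-a_j).$$

---

**Parameters:** $p$, $r$, $\gamma_0$, $\alpha$.

**Initialization:** $v=0$; $R=R_0$; $\Delta=\gamma_0$; open a block with $k=1$.

**Repeat for** $t=1,2,\dots$:

1. Get $x_t$ and tentatively compute $\bar x_k,\tilde x_k,s_k,W_k,G_k,\phi_k$.
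2. Predict any $\hat y_t$ such that $I_k^{-\hat y_t}\le e^{\delta^4/2}\,I_k^{\hat y_t}$.
3. Get $y_t$. If $\hat y_t=y_t$, discard the tentative values and go to the next trial. Otherwise keep them and set $\sigma_k=y_t$.
4. If $L_k<\Delta$ and $k<N$, increase $k$ by one. Otherwise close the block, calling it *heavy* if $L_k\ge\Delta$ and *light* if not:
   - $v\leftarrow v+\bar z(a)$, where $a$ minimizes $\Psi$ over $[0,1]^k$;
   - $R\leftarrow R+E+2\delta\Delta$, where $E=\min\{L_k,2\Delta\}$;
   - if the block is light, $\Delta\leftarrow\max\{\gamma_0,\Delta/2\}$;
   - if it is heavy and $2\Delta\le\kappa R$, then $\Delta\leftarrow2\Delta$;
   - forget the block and open a new one with $k=1$.
5. If $\lceil U^{11}\rceil$ mistakes have occurred since the last initialization, initialize again.

Figure 1: The Deflated Perceptron algorithm.

---

**Implementation.** The state consists of $O(N)$ vectors in $\mathbb R^n$ and $O(N^2)$ scalars. We work with real arithmetic, and treat convex minimization in at most $N$ variables and one-dimensional root finding as exact primitives costing $\mathrm{poly}(N)$ evaluations. We do not analyze bit complexity. Each evaluation takes $n\,\mathrm{poly}(N)$ operations.

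Step 2 needs the two integrals only to relative accuracy $\delta^4/10$. The function $\eta F_k$ is concave, being a minimum of affine functions. Its Lipschitz constant is at most $2^dU^{O(1)}$, by the norm bounds of Section 3 and because the coordinates of any $w\in W$ in the basis $(b_i)$ have absolute sum at most $2^d\|w\|_p$. Randomized log-concave integration [16] uses a number of evaluations polynomial in the dimension, the inverse accuracy, and the logarithms of this constant and of the inverse failure probability. So, with probability at least $1-\pi$, Step 2 is met in every trial, at a cost of $n\,\mathrm{poly}(N,\log(t/\pi))$ operations in trial $t$.

**Origin of the ingredients.** Growing a subspace along heavy residual directions, and bounding its dimension by a volume argument, come from on-line PCA [5, 1]. The function $h$ is in the spirit of Burkholder's method as used in [11], and the weights $s_k$ resemble those of diagonal AdaGrad [9]. The prediction is a form of continuous exponential weights (compare [21]), which we analyze by the shrinking argument of [3].

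## 3 Analysis

The following statement is deterministic. It applies to every run of Figure 1.

**Theorem 1** *Let the algorithm in Figure 1 be run with parameters $p\ge2$, $r\ge1$, $\gamma_0\in(0,1]$ and $\alpha\in(1,2]$ on any finite sequence $\mathcal S$ with $\|x_t\|_p\le1$. Then, simultaneously for all $\gamma\ge\gamma_0$, all $u$ with $\|u\|_q\le1$, and all subspaces $V$ of dimension at most $r$,*

$$m\le\frac\alpha\gamma\Big(D_\gamma(u;\mathcal S)+\sqrt{(p-1)\,Q(V;\mathcal S)}\Big)+M,\tag{4}$$

*where*

$$M=\frac{800\,pN\ell}{\delta}=O\Big(\frac{pr}{(\alpha-1)^6}\,\ln^3\frac{pr}{(\alpha-1)\gamma_0}\Big).$$

*Proof.* Fix $u,\gamma,V$. An *epoch* is the period from one initialization to the next, or to the end of $\mathcal S$. The update rules maintain $\gamma_0\le\Delta\le\kappa R$. Call a block *regular* if $\|v\|_p\le R$ when it opens. We shall show by induction that every block is regular. Put $A=(1+\delta)^2(p-1)$.

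**Part 1: the transformed instances are short.** Consider a closed regular block with $k$ mistakes, and let $Q'$ be their contribution to $Q(V;\mathcal S)$. We claim that

$$\sum_{j\le k}\|\tilde x_j\|_{s_j}^2\le E\le\frac{AQ'}{2R}+\delta\Delta,\qquad \|\tilde x_j\|_p\le2R\quad(j\le k).\tag{5}$$

The optimality condition in (3) says that $\tilde x_j$ is $s_j$-orthogonal to $W_{j-1}$. So $\|\tilde x_j\|_{s_j}^2$ is the last diagonal entry of $G(\lambda_j)$, and is at most $\Lambda$. The other diagonal entries are no smaller than those of $G_{j-1}$, since $s_j\ge s_{j-1}$. Therefore

$$L_j=\Lambda\dim W_{j-1}+\mathrm{tr}\,G(\lambda_j)\ge L_{j-1}+\|\tilde x_j\|_{s_j}^2 .$$

The sum in (5) is thus at most $L_k$, and also at most $L_{k-1}+\Lambda\le2\Delta$. This proves the first inequality.

By convexity, $s_{j,i}^{p/2}-s_{j-1,i}^{p/2}\le\frac p2Ks_{j,i}^{p/2-1}\tilde x_{j,i}^2$. We sum over $i$ and $j$, and use $K/(P-1)\le2/\delta$ and $E\le2\kappa R$:

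$$\sum_is_{k,i}^{p/2}\le R^p+\frac{pK}{P-1}R^{p-1}E\le(1+\delta)R^p .$$

Since $K\ge1$, we have $\tilde x_j^2\le s_k$ coordinatewise, and hence $\|\tilde x_j\|_p\le2R$. Hölder's inequality and $P-1=(1+\delta)(p-1)$ also give

$$\|z\|_{s_k}^2\le\frac A{2R}\|z\|_p^2\qquad\text{for all }z\in\mathbb R^n.\tag{6}$$

It remains to bound $L_k$. Let $g=\dim W_k$, and let $c^1,\dots,c^g\in\mathbb R^k$ be the eigenvectors used in the deflations, padded with zeros. Each lies in the kernel of all later Gram matrices modulo $W$. So they are orthonormal and lie in the kernel of $G_k$. Complete them to an orthonormal basis $c^1,\dots,c^k$ of eigenvectors of $G_k$.

Let $w_i=\sum_jc^i_j\bar x_j$, and let $\nu_i$ be the squared $s_k$-distance from $w_i$ to $\mathrm{span}\{w_1,\dots,w_{i-1}\}$. For $i\le g$ we have $\nu_i\ge\Lambda$, because the seminorms only grow. For $i>g$ the $w_i$ are mutually orthogonal modulo $W_k$, so $\nu_i=(c^i)^\top G_kc^i\le\Lambda$. Consequently $L_k=\sum_i\min\{\nu_i,\Lambda\}$.

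Let $\Gamma$ be the ordinary $s_k$-Gram matrix of $\bar x_1,\dots,\bar x_k$, with eigenvalues $\mu_1\ge\dots\ge\mu_k$. Gram–Schmidt applied to the $w_i$ gives a triangular matrix with diagonal entries $\sqrt{\nu_i}$ and singular values $\sqrt{\mu_i}$.

Weyl's majorant theorem [2, Theorem II.3.6] concerns a continuous $\psi:[0,\infty)\to[0,\infty)$ for which $\psi(e^t)$ is convex and nondecreasing. It states that the sum of $\psi$ over the moduli of the eigenvalues of a square matrix is at most its sum over the singular values. The hypothesis is preserved on passing to $x\mapsto\psi(x^2)$. Take $\psi(x)=x$ for $x\le\Lambda$, and $\psi(x)=\Lambda(1+\ln(x/\Lambda))$ for $x>\Lambda$. Since $\min\{x,\Lambda\}\le\psi(x)\le x$,

$$L_k\le\sum_i\psi(\nu_i)\le\sum_i\psi(\mu_i)\le r\,\psi(\mathrm{tr}\,\Gamma)+\sum_{i>r}\mu_i .$$

By the Eckart–Young theorem, the last sum is at most the total squared $s_k$-distance of the $\bar x_j$ from $V$. By (6), this is at most $AQ'/(2R)$. Again by (6), $\mathrm{tr}\,\Gamma\le NA/(2R_0)\le N/\gamma_0$, while $\Lambda\ge\gamma_0/d$. Hence

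$$r\,\psi(\mathrm{tr}\,\Gamma)\le r\Lambda\ln(eNd/\gamma_0^2)\le11r\ell\Lambda\le\delta\Delta .$$

This proves (5).

**Part 2: growth of $R$ and number of blocks.** Suppose the first $J$ blocks of an epoch are closed and regular. Let them contain $m'$ mistakes, contributing $Q''$ to $Q(V;\mathcal S)$. We claim that after these blocks

$$R\le R_0+(1+14\delta)\sqrt{(p-1)Q''}+\delta\gamma_0m'\le U^{11},\qquad J\le\frac{2m'}N+\frac{48\ell}\kappa .\tag{7}$$

Let $R_\beta,\Delta_\beta,E_\beta,Q'_\beta$ be the quantities attached to block $\beta$, and put $e_\beta=\max\{0,E_\beta-\delta\Delta_\beta\}$. Then $e_\beta\le2\kappa R_\beta$ and $\sum_{\beta'<\beta}e_{\beta'}\le R_\beta$. Also $2R_\beta e_\beta\le AQ'_\beta$ by (5). It follows that

$$\Big(\sum_\beta e_\beta\Big)^2=\sum_\beta e_\beta\Big(e_\beta+2\sum_{\beta'<\beta}e_{\beta'}\Big)\le(1+\kappa)AQ'' .$$

With $C=(1+\delta)^{3/2}\sqrt{(p-1)Q''}$, this gives $\sum E_\beta\le C+\delta\sum\Delta_\beta$.

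The scale takes values in $\{2^i\gamma_0\}$ and starts at $\gamma_0$. Each halving from $2\Delta$ to $\Delta$ can therefore be matched with a distinct earlier doubling from $\Delta$ to $2\Delta$. Doublings occur only in heavy blocks, where $\Delta_\beta\le E_\beta$. There are at most $m'/N$ light blocks, and each either halves the scale or has scale $\gamma_0$. Hence $\sum\Delta_\beta\le3\sum E_\beta+\gamma_0m'/N$.

Combining the two inequalities gives $\sum\Delta_\beta\le4C+\gamma_0m'/3$, and so

$$R=R_0+\sum_\beta(E_\beta+2\delta\Delta_\beta)\le R_0+(1+12\delta)C+\delta\gamma_0m' .$$

For $\delta\le1/40$ we have $(1+12\delta)(1+\delta)^{3/2}\le1+14\delta$. Since $m'\le2U^{11}$, the resulting bound is at most $2U^2+3U^6+U^{11}/20\le U^{11}$. In particular $\ln(R/R_0)\le12\ell$.

The number of doublings exceeds the number of halvings by at most $\log_2(R/R_0)$, because $\Delta\le\kappa R$. A heavy block that does not double the scale has $\Delta_\beta>\kappa R_\beta/2$, so it multiplies $R$ by at least $1+\kappa/2$. There are at most $(3/\kappa)\ln(R/R_0)$ such blocks. Thus $J\le2m'/N+(4/\kappa)\ln(R/R_0)$, which proves (7).

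**Part 3: a two-point inequality.** For $\theta$ in the span of $\tilde x_1,\dots,\tilde x_{j-1}$, we claim that

$$\tfrac12H_j(\theta+\tilde x_j)+\tfrac12H_j(\theta-\tilde x_j)\le H_{j-1}(\theta)+\|\tilde x_j\|_{s_j}^2 .\tag{8}$$

Consider one coordinate, and write $z=v_i+\theta_i$, $w=\tilde x_{j,i}$ and $s=s_{j-1,i}$. We may assume $w\neq0$. Bonami's inequality [4] states that, for real $z,w$ and $P\ge2$,

$$\tfrac12|z+w|^P+\tfrac12|z-w|^P\le\big(z^2+(P-1)w^2\big)^{P/2}.$$

So the average of the two values $h(z\pm w,s+Kw^2)$ is at most $\varphi(w^2)$, where

$$\varphi(t)=h\big(\sqrt{z^2+(P-1)t},\ s+Kt\big).$$

The function $\varphi$ is continuous at $0$, including when $s=z=0$, and $\varphi(0)=h(z,s)$. For $t>0$ put $\rho=(z^2+(P-1)t)/(s+Kt)$. Differentiating and using the value of $K$ gives

$$\varphi'(t)=\frac{p(P-1)}2\,(s+Kt)^{p/2-1}\Big[\rho^{P/2-1}+\frac{P-2}P\big(1-\rho^{P/2}\big)\Big].$$

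The bracket is at most one, since $\rho^{P/2-1}\le\frac{P-2}P\rho^{P/2}+\frac2P$ by AM–GM. Therefore $\varphi(w^2)\le h(z,s)+\frac{p(P-1)}2s_{j,i}^{p/2-1}w^2$. Summing over coordinates and dividing by $pR^{p-1}$ yields (8).

**Part 4: closing a block.** Consider a closed regular block with $k$ mistakes and $R\le U^{11}$. We claim that the minimizer $a$ of $\Psi$ satisfies

$$\|v+\bar z(a)\|_p\le R+E+2\delta\Delta,\qquad\sum_{j\le k}(1-a_j\lambda_j)\le3\delta N .\tag{9}$$

We first bound $I_k$ from above. Fix $j\le k$ and $\xi$. Take a minimizer $a'$ in the definition of $F_{j-1}(\xi)$, let $\theta=\tilde z(a')$, and put

$$\chi=\tfrac12H_j(\theta+\tilde x_j)-\tfrac12H_j(\theta-\tilde x_j)+\xi^\top\phi_j .$$

None of $\tilde x_j,s_j,\phi_j,\chi$ depends on the label $\sigma_j$. We may extend $a'$ by $a_j=1$ or by $a_j=0$. In the second case, convexity bounds $H_j(\theta)$ by the left side of (8). Using (8) in both cases,

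$$F_j^y(\xi)\le F_{j-1}(\xi)+\|\tilde x_j\|_{s_j}^2+\min\{\tau,y\chi\}\qquad(y=\pm1).$$

For every real $\chi$, since $\eta\tau=\delta^2$,

$$\tfrac12\sum_{y=\pm1}e^{\eta\min\{\tau,y\chi\}}\le\cosh\big(\eta\min\{\tau,|\chi|\}\big)\le e^{\delta^4/2}.$$

On a mistake $\sigma_j=-\hat y_t$, so the prediction rule gives $I_j\le e^{\delta^4/2}\min\{I_j^{+1},I_j^{-1}\}$. Bounding the minimum by the average gives $\ln I_j\le\ln I_{j-1}+\eta\|\tilde x_j\|_{s_j}^2+\delta^4$. By (5) and $N\delta^4=\eta\delta\Delta$,

$$\ln I_k\le\eta(E+\delta\Delta).\tag{10}$$

We next bound $I_k$ from below. Let $g'=\dim W_{k-1}\le d-1$, and consider the compact convex set

$$\Xi=\big\{\xi\in[-1,1]^d:\ (\xi_1,\dots,\xi_{g'})=(w^\top b_1,\dots,w^\top b_{g'})\text{ for some }\|w\|_q\le1\big\}.$$

By the Hahn–Banach theorem, for each $i$ some $w$ of unit $q$-norm vanishes on $b_1,\dots,b_{i-1}$ and has $w^\top b_i=1$. So the admissible vectors $(\xi_1,\dots,\xi_{g'})$ include the symmetric convex hull of the rows of a triangular matrix with unit diagonal. This hull has volume $2^{g'}/g'!$, and thus $\Pr(\xi\in\Xi)\ge1/d!$.

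By duality of norms, (5), and $\|f\|_q\le1$, every $a\in[0,1]^k$ satisfies

$$\max_{\xi\in\Xi}\sum_ja_j\sigma_j\,\xi^\top\phi_j=|f^\top\tilde z(a)|+\|\bar z(a)-\tilde z(a)\|_p\le Y:=N(4R+1).$$

The expression minimized in $F_k$ is continuous, convex in $a$ and affine in $\xi$. The minimax theorem therefore gives $\xi^*\in\Xi$ with $F_k(\xi^*)=\min\Psi$.

Let $\zeta=\delta\Delta/(4Y)$, so that $U^{-20}\le\zeta\le1$. The set $(1-\zeta)\xi^*+\zeta\Xi$ lies in the cube and has probability at least $\zeta^d/d!\ge e^{-22d\ell}$. Since $\Xi$ is symmetric, $F_k\ge\min\Psi-2\zeta Y$ on this set. Comparing with (10),

$$\min\Psi\le E+\delta\Delta+\frac{\delta\Delta}2+\frac{22d\ell}\eta\le E+2\delta\Delta .\tag{11}$$

Now let $a$ minimize $\Psi$, and write $\tilde z=\tilde z(a)$. From $h(z,s)\ge|z|^p$, convexity, and $\|v\|_p\le R$, we get

$$H_k(\tilde z)\ge\frac{\|v+\tilde z\|_p^p-\|v\|_p^p}{pR^{p-1}}\ge\max\big\{f^\top\tilde z,\ \|v+\tilde z\|_p-R\big\}.$$

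The second lower bound and the triangle inequality give $\|v+\bar z(a)\|_p\le R+\Psi(a)$. With (11), this is the first half of (9).

The first lower bound gives $H_k(\tilde z)+|f^\top\tilde z|\ge0$. Hence $\tau\sum_j(1-a_j)\le\Psi(a)\le2.05\,\Delta$, that is, $\sum_j(1-a_j)\le2.05\,\delta N$. Moreover, $\lambda_j<1$ occurs only at deflations, of which there are at most $d\le\delta N/2$. Since $1-a_j\lambda_j\le(1-a_j)+(1-\lambda_j)$, the second half of (9) follows.

**Part 5: the Perceptron argument.** The first block of an epoch is regular. If all blocks up to the current one are regular, then (7) shows that the current block opens with $R\le U^{11}$, and (9) shows that the next block is regular. So (7) and (9) hold throughout.

Take one epoch, with $m_1$ mistakes contributing $D_1$ and $Q_1$ to $D_\gamma(u;\mathcal S)$ and $Q(V;\mathcal S)$. At its end, $v=\sum_t\omega_ty_tx_t$, the sum running over its mistaken trials. The weight $\omega_t\in[0,1]$ equals $a_j\lambda_j$ in closed blocks and $0$ in the open block. By (7) and (9),

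$$\sum_t(1-\omega_t)\le3\delta NJ+N\le6\delta m_1+\frac{576\,pN\ell}\delta+N .$$

On the other hand,

$$\gamma\sum_t\omega_t-D_1\le u^\top v\le\|v\|_p\le R .$$

We insert (7), and use $\gamma_0\le\gamma$ and $N+1/\kappa\le24pN\ell/\delta$, to obtain

$$(1-7\delta)\gamma m_1\le D_1+(1+14\delta)\sqrt{(p-1)Q_1}+\tfrac34\gamma M .\tag{12}$$

A completed epoch has $m_1\ge U^{11}$, which exceeds both $p/(\delta\gamma_0)^2$ and $M/\delta$. Since $Q_1\le m_1$, the last two terms of (12) then total at most $3\delta\gamma m_1$. So $(1-10\delta)\gamma m_1\le D_1$ in each completed epoch. Adding these inequalities to (12) for the last epoch gives

$$(1-10\delta)\gamma m\le D_\gamma(u;\mathcal S)+(1+14\delta)\sqrt{(p-1)Q(V;\mathcal S)}+\tfrac34\gamma M .$$

Finally, $1-10\delta\ge3/4$ and $(1+14\delta)/(1-10\delta)\le1+32\delta\le\alpha$, which gives (4). $\square$

Suppose now that $Q(V;\mathcal S)\le\varepsilon^2m$ for some $\varepsilon>0$, as happens when all instances are within distance $\varepsilon$ of $V$. Put $\tilde\gamma=\gamma/(\varepsilon\sqrt{p-1})$ and $D'=\alpha D_\gamma(u;\mathcal S)/\gamma+M$. Solving (4) for $m$ gives

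$$m\le D'+\frac{\alpha^2}{2\tilde\gamma^2}+\frac\alpha{\tilde\gamma}\sqrt{D'+\frac{\alpha^2}{4\tilde\gamma^2}} .$$

This has the form of the bound in [6], with the margin improvement made explicit in $\tilde\gamma$. On data separable with margin $\gamma$ it yields

$$m\le\alpha^2(p-1)\frac{\varepsilon^2}{\gamma^2}+2M .\tag{13}$$

The algorithm is told neither $V$ nor $\varepsilon$, and it knows $\gamma$ only through the lower bound $\gamma_0$, which enters logarithmically. Taking $V=\{0\}$ recovers the $p$-norm Perceptron bound [12], up to the factor $\alpha$ and the term $M$.

## 4 Lower bounds

**The leading constants.** Our construction adapts the product functions that are nearly extremal for Bonami's inequality.

**Proposition 2** *Fix $p\ge2$ and $\varepsilon\in(0,1]$. There are numbers $\gamma_m=(1-o(1))\,\varepsilon\sqrt{(p-1)/m}$ with the following property. For every deterministic learner there are $m$ examples in dimension $2^m$, with $\|x_t\|_p=\varepsilon$, on all of which it errs, and which some $u$ with $\|u\|_q=1$ separates with margin $\gamma_m$. Consequently, for all $\gamma\ge\gamma_m$ and all subspaces $V$,*

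$$m\ge\frac1\gamma\Big(D_\gamma(u;\mathcal S)+(1-o(1))\sqrt{(p-1)Q(V;\mathcal S)}\Big).$$

*Proof.* View vectors as functions of independent uniform signs $\xi_1,\dots,\xi_m$. After rescaling instances by $2^{m/p}$ and comparators by $2^{m/q}$, norms and inner products become expectations. Let $j_0=\lceil\sqrt m\rceil$ and $\theta_j=((p-1)(j+j_0))^{-1/2}<1$. Once $y_j$ is fixed, let $g_j$ be the function $1+\theta_jy_j\xi_j$ divided by its $p$-norm.

In trial $t$, present $x_t=\varepsilon\,\xi_t\,g_1\cdots g_{t-1}$ and set $y_t=-\hat y_t$. Take $u=(g_1\cdots g_m)^{p-1}$. By independence, $\|x_t\|_p=\varepsilon$, $\|u\|_q=1$, and

$$y_t\,\mathbb E[ux_t]=\varepsilon\,\mathbb E\big[y_t\xi_tg_t^{p-1}\big]\prod_{j>t}\mathbb E\big[g_j^{p-1}\big].$$

Taylor expansion, with constants depending only on $p$, gives

$$\mathbb E\big[y_t\xi_tg_t^{p-1}\big]=(p-1)\theta_t\big(1+O(\theta_t^2)\big),\qquad\ln\mathbb E\big[g_j^{p-1}\big]=-\tfrac{p-1}2\theta_j^2+O(\theta_j^4).$$

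The product therefore equals $\sqrt{(t+j_0)/(m+j_0)}\,(1+O(1/j_0))$. So, uniformly in $t$, the margin is $\varepsilon\sqrt{(p-1)/(m+j_0)}\,(1+O(1/j_0))$. The last claim follows from $D_\gamma(u;\mathcal S)\le m(\gamma-\gamma_m)$ and $Q(V;\mathcal S)\le\varepsilon^2m$. $\square$

An additive term of at least $r$ is also unavoidable once $\gamma\le1/r$. Any labeling of $r$ coordinate vectors is separable with that margin, and $Q$ vanishes for their span.

**The original algorithm.** The algorithm of [6] starts from $B_0=I$ and $v_0=0$. After $k$ mistakes it predicts $\mathrm{SGN}(w_k^\top x)\in\{-1,1\}$, where $w_k=B_k^\top B_kv_k$. On its $k$-th mistake it sets $v_k=v_{k-1}+yx$ and $B_k=B_{k-1}(I-\rho_kxx^\top)$.

**Proposition 3** *For any $\rho_1,\rho_2,\dots\in[0,1)$ and $\gamma\in(0,1)$, there is a sequence of Euclidean unit vectors in $\mathbb R^3$, separable with margin $\gamma$, on which the algorithm of [6] makes at least $(1-\rho_1)/(2\gamma)$ mistakes.*

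*Proof.* Suppose some unit vector $z$ with first coordinate $\gamma$ is orthogonal to the current weight vector. Present the example $(yz,y)$ with $y=-\mathrm{SGN}(0)$. This forces a mistake, and $u=(1,0,0)$ has margin $\gamma$ on it. The vector $B_kv_k-B_{k-1}v_{k-1}$ is a multiple of $B_{k-1}z$, which is orthogonal to $B_{k-1}v_{k-1}$. Hence $\|B_kv_k\|_2\ge\|B_1v_1\|_2=1-\rho_1$.

Repeat this as long as possible. If it never stops, we are done. If it stops after $k$ mistakes, the last two coordinates of $w_k$ form a vector of norm less than $\gamma\|w_k\|_2$. The first coordinate of $v_k$ is $\gamma k$, and $\|v_k\|_2\le k$. Since $\|B_k\|\le1$,

$$\|B_kv_k\|_2^2=w_k^\top v_k\le2\gamma k\|w_k\|_2\le2\gamma k\|B_kv_k\|_2 .$$

Thus $k\ge(1-\rho_1)/(2\gamma)$. $\square$

On the same sequences, Theorem 1 with $p=2$, $r=3$, $\alpha=2$ and $\gamma_0=\gamma$ gives $O(\log^3(2/\gamma))$ mistakes.

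**Conclusions.** Fix $p$, $r$ and $\varepsilon>0$, and consider separable data of arbitrary dimension lying within distance $\varepsilon$ of an unknown $r$-dimensional subspace. By (13) and Proposition 2, the optimal deterministic mistake bound is $(1+o(1))(p-1)\varepsilon^2/\gamma^2$ as $\gamma\to0$. It is attained while storing only polylogarithmically many vectors.

The result has three limitations. The term $M$ has large constants and three logarithms, so cutting-plane learners remain better on separable data of exactly low rank. The predictions are not linear-threshold functions of the instance. Finally, the algorithm relies on log-concave integration and is not meant to be practical as it stands. We do not know whether closed-form rank-one updates can achieve (4).
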